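# Fundamental limits on the price of synchrony in microgrids synchronized through noisy power measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far feedback can reduce the resistive losses spent on keeping $N$ identical inverters in synchrony. Each phase diffuses with intensity $\sigma^2$, active and reactive powers are measured in white noise of intensity $\nu^2$, and voltage magnitudes can be steered within $1\pm\eta$ p.u., where $\eta\le1/2$. The controller may be centralized, nonlinear and time-varying, but it observes the phases only through the power measurements. For the nonlinear quasi-static AC power flow equations with a uniform resistance-to-impedance ratio $\rho$, we prove that every such controller incurs average losses of at least $(1-3\eta^2-o(1))\rho\sigma\nu(N-1)$. A droop controller with gain $\sigma/\nu$, no filter and no scheduled flows incurs at most $(1+o(1))\rho\sigma\nu(N-1)$. The error terms vanish with the largest linearized variance of the angle across a line, uniformly in the size, topology and line strengths of the network. At every noise level, this droop controller is within an absolute constant factor of the optimum.

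## I. Introduction

Generators and inverters stay synchronized by exchanging power, and part of that power is dissipated in the lines. Bamieh and Gayme [1] named the resulting loss the *price of synchrony*. For linearized networks of identical generators with a uniform resistance-to-reactance ratio, it is proportional to $N-1$ and independent of the topology [1], [2]. Tegling, Gayme and Sandberg [3] extended the calculation to droop-controlled inverters with variable voltages and found a second term, which grows with connectivity.

A broader conclusion was suggested in [1]: the cost grows without bound whenever power flow is the mechanism of synchronization. The calculations, however, concern one control law, and the expression in [3] tends to zero as the gains increase. Later work examined other architectures. Distributed PI control can lower the losses [4], although measurement noise erodes its advantage [5], and dynamic droop control improves related metrics [6]. For certain linear passive networks, Pates [7] found $\mathcal H_2$-optimal controllers with a simple structure. To our knowledge, the least loss attainable by an arbitrary controller in the nonlinear network has not been determined.

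Here we keep the two control inputs of [3], frequency and voltage magnitude, but prescribe no control law and do not linearize. We assume white phase disturbances and white measurement noise. The controller has instant access to the power measurements of all nodes, but no direct measurement of the phases.

Our main result concerns identical inverters on lines with a uniform resistance-to-reactance ratio. As the angle fluctuations across individual lines become small, no controller can save more than a fraction $3\eta^2$ of the losses of a suitably tuned droop controller. A saving of order $\eta^2$ is possible, by modulating the voltages. For a band of $\pm5\%$, the best possible saving in this limit lies between $0.49\%$ and $0.75\%$. The estimates are uniform over all connected weighted graphs, including long feeders whose distant nodes have no phase coherence. In this model, the suggestion in [1] therefore holds for all controllers.

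The lower bound starts from the Bayesian Cramér–Rao argument of Bobrovsky and Zakai [8]. The main difficulty is that a nonlinear controller can change how informative its own measurements are. We limit this effect by a determinant inequality based on spanning trees. The upper bound requires a Gaussian approximation of the XY model of statistical mechanics. Such approximations are known on lattices [9], [10]. We obtain one for arbitrary weighted graphs through a nonlinear form of Kron reduction.

Sections II and III define the model and the performance measure. Section IV solves the linearized problem, and Section V proves the main result. Section VI treats arbitrary noise levels, and Section VII concludes.

## II. Problem setup

Consider a connected network with $N\ge2$ inverter nodes, and put $n=N-1$. Line $e=\{i,k\}$ has admittance
$$y_e=g_e-\mathbf jb_e=\ell_e\,\mathrm e^{-\mathbf j\varphi_e},\qquad \ell_e>0,\quad 0\le\varphi_e<\pi/2 .$$
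Let $\mathbf e\in\mathbb R^N$ be its signed incidence vector, $L=\sum_e\ell_e\mathbf e\mathbf e^T$ the weighted Laplacian, and $d_i=\sum_{k\sim i}\ell_{ik}$ the weighted degree. Inverses and determinants of matrices that annihilate $\mathbf 1$ are taken on $\mathbf 1^\perp$. The letter $C$ denotes absolute constants.

### A. Inverter model

Inverter $i$ is a voltage source $v_i=V_i\mathrm e^{\mathbf j\delta_i}$ with
$$\delta(t)=u(t)+\sigma W(t),\qquad 1-\eta\le V_i(t)\le1+\eta. \tag{1}$$
Here $\sigma>0$, $0\le\eta\le1/2$, $u$ is the integrated frequency command, and $W$ is a standard Brownian motion in $\mathbb R^N$. The disturbance represents errors in the generated frequency, such as clock noise. It is the frequency disturbance of [3] in the limit of a vanishing filter constant $\tau_P$, on which the phase losses in [3] do not depend.

### B. Power flows and measurements

With $\delta_{ik}=\delta_i-\delta_k$, the complex power injected into the lines at node $i$ is
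$$S_i=P_i+\mathbf jQ_i=\sum_{k\sim i}\ell_{ik}\mathrm e^{\mathbf j\varphi_{ik}}\big(V_i^2-V_iV_k\mathrm e^{\mathbf j\delta_{ik}}\big). \tag{2}$$
The measurements are
$$dY=S\,dt+\nu\,dZ,\qquad \nu>0, \tag{3}$$
where $Z$ is a standard Brownian motion in $\mathbb C^N\cong\mathbb R^{2N}$, independent of $W$. It models sensor noise, as well as fast local load fluctuations that an inverter cannot distinguish from line flows.

### C. Controllers

We work on a filtered probability space on which $(W,Z)$ is a Brownian motion. A *controller* is a pair $(u,V)$ satisfying (1)–(3) that is progressively measurable with respect to the history of $Y$ and a random element $\zeta$ available at time zero. There is no other restriction on its gain, memory or structure.

*Remark 1.* The element $\zeta$ covers initial conditions, randomization, and independent voltage disturbances that respect the band in (1). Shunts and constant loads add a known function of $V_i$ to $S_i$, which the controller can subtract. Actuator lags and power schedules only restrict the controller. Our lower bounds on the total line losses therefore remain valid in all these cases.

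## III. System performance

The instantaneous and average line losses are
$$\mathbf P_{\rm loss}=\sum_{e=\{i,k\}}g_e|v_i-v_k|^2,\qquad J=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\,\mathbf P_{\rm loss}(s)\,ds .$$
Thus $J$ is the nonlinear counterpart of the squared $\mathcal H_2$ norm in [3]. Let $J^*$ be its infimum over all controllers.

Let $R_e=\mathbf e^TL^{-1}\mathbf e$ be the effective resistance across line $e$ for the weights $\ell$, and let $\varphi$ be the midpoint of the range of the $\varphi_e$. We use the four parameters
$$T=\sigma\nu,\qquad \varepsilon=T\max_eR_e,\qquad \rho=\min_e\cos\varphi_e,\qquad \theta=\max_e|\varphi_e-\varphi| .$$
Since $\varepsilon\le T/\min_e\ell_e$, a small value of $\varepsilon$ places no restriction on the size of the network. The case $\theta=0$ is the assumption of a uniform ratio $\alpha=g_e/b_e$ made in [1], [3]. In that case $\rho=\alpha/\sqrt{1+\alpha^2}$.

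When $\theta=0$, we use the rotated powers [11]
$$\tilde P=P\sin\varphi-Q\cos\varphi,\qquad \tilde Q=P\cos\varphi+Q\sin\varphi.$$
Let $\tilde Y$ be the corresponding measurement of $\tilde P$. Our benchmark is the decentralized droop controller
$$V_i\equiv1,\qquad du_i=-\frac\sigma\nu\,d\tilde Y_i . \tag{4}$$
At unit voltages we have $\tilde P=\nabla U$ and $\mathbf P_{\rm loss}=2\rho U$, where
$$U(\delta)=\sum_{e=\{i,k\}}\ell_e(1-\cos\delta_{ik}).$$
The closed loop is $d\delta=-(\sigma/\nu)\nabla U\,dt+\sqrt2\,\sigma\,dW'$ for a standard Brownian motion $W'$. This diffusion on the torus is ergodic, with invariant density proportional to $\mathrm e^{-U/T}$. Writing $\langle\cdot\rangle_T$ for expectation under that density, we have
$$J_{\rm droop}=2\rho\langle U\rangle_T. \tag{5}$$

We will use the following standard facts [12], [13].

- The matrix-tree theorem gives $\det L=N\tau(\ell)$, where $\tau(\ell)=\sum_{\mathcal T}\prod_{e\in\mathcal T}\ell_e$ is a sum over spanning trees.
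- A spanning tree drawn with probability proportional to $\prod_{e\in\mathcal T}\ell_e$ contains $e$ with probability $p_e=\ell_eR_e$. In particular, $\sum_ep_e=n$. We write $\mathbb E_{\mathcal T}$ for the average over this tree.
- Effective resistance is a metric and is preserved by Kron reduction.

## IV. Analysis of linearized microgrid dynamics

We first identify the candidate optimum. Let $\theta=0$ and linearize at the flat voltage profile, so that
$$\tilde P=L\delta,\qquad\tilde Q=LV,\qquad\mathbf P_{\rm loss}=\rho(\delta^TL\delta+V^TLV).$$
In this section only, $V$ denotes the voltage deviation, and the band in (1) is replaced by noisy first-order dynamics as in [3]:
$$\tau_V\,dV=-V\,dt+du^V+\sigma_V\,dW^V,$$
where $W^V$ is another independent Brownian motion.

**Proposition IV.1.** *Let $\lambda_2,\dots,\lambda_N$ be the nonzero eigenvalues of $L$. The minimal average loss in the linearized model is*
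$$\rho\,\sigma\nu(N-1)+\frac{\rho\nu}{\tau_V}\sum_{m=2}^N\left(\sqrt{\sigma_V^2+\nu^2/\lambda_m^2}-\nu/\lambda_m\right).$$
*The frequency law in (4) is optimal.*

*Proof.* The phase and voltage problems decouple. The second moment of each state is bounded below by its Kalman–Bucy error covariance, which does not depend on the control. On $\mathbf 1^\perp$, the stationary error covariances solve
$$XL^2X=T^2I,\qquad \nu^{-2}X_VL^2X_V+\frac2{\tau_V}X_V=\frac{\sigma_V^2}{\tau_V^2}I .$$
They are attained by feeding the measurements back through the negative Kalman gains, since the state then obeys the error equation. Solving mode by mode gives the formula. In particular $X=TL^{-1}$, so the phase gain is $XL/\nu^2=(\sigma/\nu)I$. ∎

The optimum has the structure found for droop control in [3]: one term independent of topology, and one that increases with connectivity. The calculation also shows that $\varepsilon$ is the largest linearized variance of the angle across a line. For a single oscillator, the phase part is the classical tuning of a first-order phase-locked loop [14].

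This does not settle the nonlinear problem. The sensitivity $H=\partial S/\partial\delta$ depends on angles and voltages that the controller can steer, and small changes in it can matter greatly. On a uniform path, the slowest mode $\xi$ has $|L\xi|$ of order $N^{-2}|\xi|$. Changing the line weights by alternating fractions $\pm c$ adds a term of order $cN^{-1}|\xi|$. Indeed, Proposition V.6 shows that nonlinear controllers can go below $\rho\sigma\nu(N-1)$.

## V. Performance with nonlinear power flows

### A. Information in the power measurements

The first lemma adapts [8] to closed-loop systems and to our loss function.

**Lemma V.1.** *Fix a controller and a deterministic Lipschitz path $\xi:[0,t]\to\mathbb R^N$ with $\xi(0)=0$. Suppose that $\mathcal A>0$ and*
$$\int_0^t\left(\frac{|\dot\xi|^2}{\sigma^2}+\frac{\mathbb E|H\xi|^2}{\nu^2}\right)ds\le\mathcal A .$$
*Then every line $e=\{i,k\}$ satisfies, at time $t$,*
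$$\mathbb E|v_i-v_k|^2\ge\Big(\mathbb E\sqrt{V_iV_k}\Big)^2\frac{x}{1+x},\qquad x=\frac{(\mathbf e^T\xi(t))^2}{\mathcal A}.$$

*Proof.* See Appendix. ∎

The second lemma shows that perturbing the lines has little effect on the geometric mean of the information over all modes, however much it affects individual modes.

**Lemma V.2.** *Let $\Gamma$ be a real positive semidefinite matrix indexed by the lines, and let $F=\sum_{e,e'}\Gamma_{ee'}\ell_e\ell_{e'}\mathbf e\mathbf e'^T$. For every $s>0$,*
$$\frac{\det(L^2+F)}{\det L^2}\le\exp\Big(2n\sqrt s+\frac1s\sum_ep_e\Gamma_{ee}\Big).$$

*Proof.* See Appendix. ∎

### B. Lower bound calculation

**Theorem V.3.** *If $\varepsilon\le1$, then for arbitrary line angles,*
$$J^*\ge(1-3\eta^2)\,\exp\big(-C(\varepsilon+\theta^2)^{1/4}\big)\,\rho\,\sigma\nu(N-1).$$

*Proof.* Fix a controller and put $\kappa=(\varepsilon+\theta^2)^{1/4}$.

*Step 1: the sensitivity.* Differentiating (2) gives
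$$(H\xi)_i=-\mathbf j\mathrm e^{\mathbf j\varphi}\Big(V_i^2(L\xi)_i+\sum_{k\sim i}\ell_{ik}c_{ik}(\xi_i-\xi_k)\Big),$$
where $c_{ik}=\mathrm e^{\mathbf j(\varphi_{ik}-\varphi)}v_iv_k^*-V_i^2$. The voltage band implies $|c_{ik}|\le C(\theta+|v_i-v_k|)$. By Young's inequality, $\mathbb E|H\xi|^2\le\xi^TM\xi$ at each time, with
$$M=(1+\kappa)\big(LAL+F/\kappa\big),\qquad A=\operatorname{diag}(\mathbb EV_i^4),$$
$$\xi^TF\xi=\mathbb E\sum_i\Big|\sum_{k\sim i}\ell_{ik}c_{ik}(\xi_i-\xi_k)\Big|^2 .$$
The last expression is a positive semidefinite form in the variables $\ell_e\mathbf e^T\xi$. Hence $F$ has the form in Lemma V.2, with
$$\Gamma_{ee}=\mathbb E|c_{ik}|^2+\mathbb E|c_{ki}|^2\le C\big(\theta^2+\mathbb E|v_i-v_k|^2\big). \tag{6}$$
The matrix $M(t)$ is deterministic and bounded, and $M\succeq L^2/16$.

*Step 2: a Riccati bound.* On $\mathbf 1^\perp$, let
$$\dot X=\sigma^2I-XMX/\nu^2,\qquad X(0)=0.$$
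The solution exists globally and is positive definite for $t>0$. Given $z\perp\mathbf 1$, solve $\dot q=MXq/\nu^2$ backward from $q(t)=z$, and set $\xi=Xq$. Then $\dot\xi=\sigma^2q$, and integrating the derivative of $q^T\xi$ gives
$$\int_0^t\left(\frac{|\dot\xi|^2}{\sigma^2}+\frac{\xi^TM\xi}{\nu^2}\right)ds=z^T\xi(t)=z^TX(t)z .$$
The integrand is at least $2\dot\xi^TL\xi/(4T)$. Therefore $X\succeq XLX/(4T)$, so
$$K:=X^{-1}\succeq L/(4T),\qquad \mathbf e^TX\mathbf e\le4\varepsilon.$$
Taking $z=\mathbf e$ in Lemma V.1 now yields
$$\mathbb E|v_i-v_k|^2\ge\frac{f_e^2\;\mathbf e^TK^{-1}\mathbf e}{1+4\varepsilon},\qquad f_e=\mathbb E\sqrt{V_iV_k}. \tag{7}$$

*Step 3: time averaging.* We have $\dot K=M/\nu^2-\sigma^2K^2$. Averaging over $[1,t]$ and discarding $K(t)\succeq0$ gives
$$T^2(\operatorname{avg}K)^2\preceq T^2\operatorname{avg}(K^2)\preceq\operatorname{avg}M+\frac{\nu^2K(1)}{t-1}.$$
In particular, the averages of $K$ are bounded. Choose $t\to\infty$ along a sequence on which the average loss tends to $J$ and all averages used below converge. Denote their limits by bars. Then $T^2\bar K^2\preceq\bar M$.

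Let $D_e$ be the limiting average of $\mathbb E|v_i-v_k|^2$, and let $D=\sum_e\ell_eD_e$. Then $J\ge\rho D$. If $D>nT$ there is nothing to prove, so we may assume $D\le nT$. It follows that
$$\sum_ep_eD_e\le n\varepsilon. \tag{8}$$

Let $L_f$ be the Laplacian with weights $\ell_e\bar f_e^2$. The function $(f,K)\mapsto f^2\mathbf e^TK^{-1}\mathbf e$ is jointly convex. Averaging (7), summing over the lines and applying the arithmetic–geometric mean inequality gives
$$(1+4\varepsilon)D\ge\operatorname{tr}(L_f\bar K^{-1})\ge nT\left(\frac{\det L_f}{\sqrt{\det\bar M}}\right)^{1/n}. \tag{9}$$

*Step 4: the determinants.* Let $o$ be a node at which $\bar A_{ii}$ is smallest. The compression of $\bar A$ to $\mathbf 1^\perp$ has determinant
$$\Big(\frac1N\sum_i\frac1{\bar A_{ii}}\Big)\prod_i\bar A_{ii}\le\prod_{i\ne o}\bar A_{ii}.$$
Since $L\bar AL\succeq L^2/16$, we also have
$$\frac{\det(L\bar AL+\bar F/\kappa)}{\det(L\bar AL)}\le\frac{\det(L^2+16\bar F/\kappa)}{\det L^2}.$$
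By (6) and (8), $\sum_ep_e\bar\Gamma_{ee}\le Cn\kappa^4$. Lemma V.2 with $s=\kappa^2$ therefore gives
$$\det\bar M\le \mathrm e^{Cn\kappa}(\det L)^2\prod_{i\ne o}\bar A_{ii}. \tag{10}$$

Let $m_i$ be the limiting average of $\mathbb EV_i$. Since $|\sqrt{V_iV_k}-V_i|\le|v_i-v_k|$, we have $|\bar f_e-m_i|\le\sqrt{D_e}$ for either endpoint $i$ of $e$. Both numbers are at least $1/2$, so $\bar f_e\ge m_i\exp(-2\sqrt{D_e})$.

Orienting a spanning tree toward $o$ matches its lines with the nodes $i\ne o$. Jensen's inequality and (8) then give
$$\frac{\det L_f}{\det L}=\mathbb E_{\mathcal T}\prod_{e\in\mathcal T}\bar f_e^2\ge \mathrm e^{-4\sum_ep_e\sqrt{D_e}}\prod_{i\ne o}m_i^2\ge \mathrm e^{-4n\sqrt\varepsilon}\prod_{i\ne o}m_i^2 . \tag{11}$$

*Step 5: the voltage band.* Kantorovich's inequality states that a random variable $w\in[a,b]$ with $a>0$ satisfies $\mathbb Ew^2\le\frac{(a+b)^2}{4ab}(\mathbb Ew)^2$. Apply it to $V_i$ and to $V_i^2$ under their time-averaged laws. This gives
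$$\frac{m_i^2}{\sqrt{\bar A_{ii}}}\ge\frac{(1-\eta^2)^2}{1+\eta^2}\ge1-3\eta^2 .$$
Substituting this, (10) and (11) into (9), and using $\varepsilon\le\sqrt\varepsilon\le\kappa$, proves the theorem. ∎

### C. Losses under droop control

For a fixed network, Laplace's method evaluates (5) as $T\to0$. We need an estimate that is uniform over networks, even when most of the probability lies far from the synchronous state.

**Lemma V.4.** *If $T'>0$ and $\varepsilon'=T'\max_eR_e\le2$, then*
$$\langle U\rangle_{T'}\le\frac{nT'}2\big(1+C\varepsilon'^{1/4}\big).$$

*Proof.* See Appendix. ∎

Combining this lemma with (5) and Theorem V.3 gives our main result.

**Theorem V.5.** *For every connected network with $\theta=0$ and $\varepsilon\le1$,*
$$\boxed{\;(1-3\eta^2)\,\mathrm e^{-C\varepsilon^{1/4}}\le\frac{J^*}{\rho\,\sigma\nu(N-1)}\le\frac{J_{\rm droop}}{\rho\,\sigma\nu(N-1)}\le \mathrm e^{C\varepsilon^{1/4}}\;}$$
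*The constant $C$ does not depend on $N$, the topology, the admittances or any other parameter.*

At fixed voltages and small $\varepsilon$, each additional inverter thus costs about $\rho\sigma\nu$. Pooling all measurements, knowing the network and using nonlinear feedback save only a vanishing fraction of this cost.

### D. Voltage modulation

A correction of order $\eta^2$ is necessary. The losses scale with $V^2$, whereas information arrives at a rate proportional to $V^4$. It therefore pays to alternate between high and low voltage.

**Proposition V.6.** *If $\theta=0$ and $\varepsilon\le1$, then*
$$J^*\le\frac{1-\eta^2}{1+\eta^2}\,\mathrm e^{C\varepsilon^{1/4}}\rho\,\sigma\nu(N-1).$$

*Proof.* See Appendix. ∎

## VI. Performance at arbitrary noise levels

We now drop the condition on $\varepsilon$. Let $g_i=\sum_{k\sim i}g_{ik}$.

**Theorem VI.1.** *For every connected network and every noise level,*
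$$J^*\ge\frac{(1-\eta)^2}{2}\sum_i\frac{g_iT}{T+\sqrt2(1+\eta)^2d_i}. \tag{12}$$
*If $\theta=0$, then also*
$$J_{\rm droop}\le24\rho\sum_i\min(d_i,T)\le CJ^* .$$

*Proof.* See Appendix. ∎

*Remark 2.* The $i$th term of (12) uses only the disturbance at node $i$. With unequal intensities $\sigma_i^2$, the bound holds with $T$ replaced by $\sigma_i\nu$ in that term. Giving some inverters perfect clocks removes only their own terms from the bound.

If deviations in power are penalized together with the losses, one version of the nonlinear problem can be solved exactly.

**Theorem VI.2.** *Let $\theta=0$, and consider controllers that keep $V\equiv1$ and use only the measurements $\tilde Y$, from all nodes. For every connected network and every noise level,*
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\Big[|\tilde P|^2+\frac T\rho\mathbf P_{\rm loss}\Big]ds\ge T\sum_id_i ,$$
*and the droop controller (4) attains equality.*

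*Proof.* See Appendix. ∎

The proof uses time reversal, in the manner of the second-law inequalities for systems with feedback [15].

## VII. Summary and conclusions

We have bounded the price of synchrony over all causal controllers that sense the phases through noisy power measurements. For identical inverters, a uniform resistance-to-reactance ratio and small fluctuations across each line, the minimum is $\rho\sigma\nu(N-1)$, up to a relative correction of order $\eta^2$ from the voltage band. Droop control attains this value without communication or knowledge of the topology. In this model, a substantial reduction requires better clocks, better measurements, less resistive lines or direct phase sensing.

The results assume white noise and quasi-static lines. The lower bounds allow non-uniform line ratios, but the upper bounds assume uniform ratios and no scheduled flows. We have not determined the exact coefficient of $\eta^2$ in the optimal saving, which lies between 2 and 3.

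## Appendix

### Proof of Lemma V.1

Since $S$ is bounded, Girsanov's theorem gives an equivalent measure $\mathbb P_0$ on $[0,t]$ under which $W$ and $Y/\nu$ are standard Brownian motions and $W,Y,\zeta$ are independent. Its density satisfies
$$\frac{d\mathbb P}{d\mathbb P_0}=\Lambda=\exp\Big(\frac1{\nu^2}\int_0^t S\cdot dY-\frac1{2\nu^2}\int_0^t|S|^2ds\Big),$$
where the dot is the real inner product.

Let $f=\sqrt{V_i(t)V_k(t)}$. Replacing $\sigma W$ by $\sigma W+a\xi$, with $(Y,\zeta)$ fixed, leaves $u$, $V$ and $f$ unchanged and shifts $\delta$ by $a\xi$. Apply the Cameron–Martin formula under $\mathbb P_0$ to $\Lambda f\sin\delta_{ik}(t)$ and differentiate at $a=0$. This is justified because $S$ and its derivatives in $\delta$ are bounded. We obtain
$$\mathbf e^T\xi(t)\;\mathbb E[f\cos\delta_{ik}]=\mathbb E\Big[f\sin\delta_{ik}\Big(\frac1\sigma\int_0^t\dot\xi\cdot dW-\frac1\nu\int_0^tH\xi\cdot dZ\Big)\Big].$$
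The Cauchy–Schwarz inequality and the Itô isometry give $\mathbb E[f^2\sin^2\delta_{ik}]\ge x(\mathbb E[f\cos\delta_{ik}])^2$. Moreover,
$$|v_i-v_k|^2\ge2f^2(1-\cos\delta_{ik})=f^2\sin^2\delta_{ik}+f^2(1-\cos\delta_{ik})^2 .$$
With $c=\mathbb E[f\cos\delta_{ik}]$, it follows that
$$\mathbb E|v_i-v_k|^2\ge xc^2+(\mathbb Ef-c)^2\ge\frac{x}{1+x}(\mathbb Ef)^2. \qquad∎$$

### Proof of Lemma V.2

Let $E$ be the $n$-row matrix whose columns are the vectors $\mathbf e$, written in an orthonormal basis of $\mathbf 1^\perp$. Its maximal minors equal $\pm\sqrt N$ on spanning trees and vanish otherwise. With $G=E^TE+\Gamma$,
$$L^2+F=E\operatorname{diag}(\ell)\,G\operatorname{diag}(\ell)E^T .$$
Since $G\succeq0$, its minors satisfy $|\det G_{\mathcal T\mathcal T'}|^2\le\det G_{\mathcal T\mathcal T}\det G_{\mathcal T'\mathcal T'}$. Two applications of the Cauchy–Binet formula give
$$\frac{\det(L^2+F)}{\det L^2}\le\frac1N\Big(\mathbb E_{\mathcal T}\sqrt{\det G_{\mathcal T\mathcal T}}\Big)^2\le\frac1N\,\mathbb E_{\mathcal T}\det G_{\mathcal T\mathcal T}. \tag{13}$$

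Fix a tree and put $B=(E^TE)_{\mathcal T\mathcal T}$. Monotonicity of the determinant and Hadamard's inequality give
$$\det G_{\mathcal T\mathcal T}\le\det(B+sI)\det(I+\Gamma_{\mathcal T\mathcal T}/s)\le\det(B+sI)\prod_{e\in\mathcal T}(1+\Gamma_{ee}/s).$$
The principal minor of $B$ obtained by deleting $r$ lines is the product of the sizes of the $r+1$ resulting components. It counts the ways to pick one node from each component, so it is at most $\binom N{r+1}\le N\binom nr$. Hence
$$\det(B+sI)\le N\sum_r\binom nr^2s^r\le N(1+\sqrt s)^{2n}.$$

Finally, let $L'$ be the Laplacian with weights $\ell_e\Gamma_{ee}/s$. Then
$$\mathbb E_{\mathcal T}\prod_{e\in\mathcal T}(1+\Gamma_{ee}/s)=\frac{\det(L+L')}{\det L}\le \mathrm e^{\operatorname{tr}(L^{-1}L')}=\exp\Big(\frac1s\sum_ep_e\Gamma_{ee}\Big).$$
Substituting these bounds into (13) completes the proof. ∎

### Proof of Lemma V.4

For a connected network with $m$ nodes and weights $a$, let $U_a=\sum_ea_e(1-\cos\delta_{ik})$. Let $\mathcal Z(a)$ be the integral of $\mathrm e^{-U_a}$ over the torus with one phase fixed. Define
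$$\Phi(a)=\log\frac{\mathcal Z(a)\sqrt{\tau(a)}}{(2\pi)^{(m-1)/2}},$$
with $\Phi=0$ when $m=1$. This is the logarithmic error of the Gaussian approximation to $\mathcal Z$. We claim that if the network has $N$ nodes and all effective resistances across its lines are at most $\epsilon\le4$, then
$$|\Phi(a)|\le Cn\sqrt\epsilon . \tag{14}$$

To deduce the lemma, take $a=\ell/T'$ and $s=\varepsilon'^{1/4}/3\le1/2$. Jensen's inequality gives
$$s\langle U_a\rangle_{T'}\le\log\frac{\mathcal Z((1-s)a)}{\mathcal Z(a)}=-\frac n2\log(1-s)+\Phi((1-s)a)-\Phi(a).$$
By (14), the right side is at most $\frac n2(s+s^2)+Cn\sqrt{\varepsilon'}$. Dividing by $s$ proves the lemma. It remains to prove (14).

*Lower bound.* Fix a spanning tree and integrate over the fundamental domain on which its $n$ angle differences lie in $[-\pi,\pi]$. Since $1-\cos x\le x^2/2$, the number $\mathrm e^{\Phi(a)}$ is at least the probability that $n$ centered, jointly Gaussian variables of variance at most $\epsilon$ all lie in $[-\pi,\pi]$. By Šidák's inequality [16], this is at least the product of the individual probabilities. Chebyshev's inequality then gives $\Phi(a)\ge n\log(1-\epsilon/\pi^2)\ge-Cn\sqrt\epsilon$.

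*Eliminating one node.* For the upper bound we eliminate nodes approximately and one at a time, an idea also used in Laplacian solvers [17]. Consider a node $i$ of degree $d$ in a network with $m\ge2$ nodes. Kron reduction replaces its lines by a mesh with weights $a_{ik}a_{il}/d$. Write $U_{\rm mesh}$ and $L_{\rm mesh}$ for the energy and Laplacian of this mesh.

The sum $h=\sum_ka_{ik}\mathrm e^{\mathbf j\delta_k}$ satisfies $|h|^2=d^2-2dU_{\rm mesh}$. Integrating over $\delta_i$ produces the factor $2\pi \mathrm e^{-d}I_0(|h|)$, where $I_0$ is the modified Bessel function. The function $x\mapsto\log I_0(\sqrt x)$ is concave, because $I_0(\sqrt x)=\prod_r(1+x/j_r^2)$, where the $j_r$ are the positive zeros of the Bessel function $J_0$. Its tangent at $x=d^2$ gives
$$I_0(|h|)\le I_0(d)\,\mathrm e^{-\beta U_{\rm mesh}},\qquad\beta=\beta(d)=\frac{I_1(d)}{I_0(d)}\in(0,1).$$
Let $a^K$ be the Kron-reduced weights, and let $a'$ be the same weights with the mesh contribution multiplied by $\beta$. We have shown that
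$$\mathcal Z(a)\le2\pi \mathrm e^{-d}I_0(d)\,\mathcal Z(a').$$

Next, $\tau(a)=d\,\tau(a^K)$. Let $x_r\in[0,1]$ be the eigenvalues of $L_{a^K}^{-1}L_{\rm mesh}$, and let $\mu_i=\sum_rx_r$. Then
$$\frac{\tau(a')}{\tau(a^K)}=\prod_r\big(1-(1-\beta)x_r\big)\ge\beta^{\mu_i}. \tag{15}$$
Consequently,
$$\Phi(a)-\Phi(a')\le\log\Big(\sqrt{2\pi d}\,\mathrm e^{-d}I_0(d)\,\beta(d)^{-\mu_i/2}\Big). \tag{16}$$

The mesh Laplacian equals the Laplacian of the star at $i$ minus $ww^T/d$, where $w$ is the $i$th column of $L_a$. Since $w^TL_a^{-1}w=d$ and Kron reduction preserves effective resistances, $\mu_i=\sum_{k\sim i}p_{ik}-1$, with $p$ computed in the current network. Thus
$$\mu_i\ge0,\qquad\sum_i\mu_i=m-2. \tag{17}$$

As $d\to\infty$, both $\sqrt{2\pi d}\,\mathrm e^{-d}I_0(d)$ and $\beta(d)$ equal $1+O(1/d)$. As $d\to0$, $\beta(d)\sim d/2$. The right side of (16) is therefore

- at most $C$ for every $d>0$, if $\mu_i\le1$;
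- at most $C/d$ for $d\ge1/2$, if $\mu_i\le2$.

By (17), some node always has $\mu_i\le1$. Repeated elimination shows that every connected network with $m$ nodes satisfies
$$\Phi\le C(m-1). \tag{18}$$

*Eliminating most nodes cheaply.* Start from the original network. As long as at least two nodes remain and some node has $\mu_i\le2$ and degree at least $\epsilon^{-1/2}$, eliminate such a node. Suppose the process stops on a set $\mathcal S$ of $m$ nodes, with Laplacian $L'$ and degrees $d_i'$. By (16) and (18),
$$\Phi(a)\le Cn\sqrt\epsilon+C(m-1).$$
It suffices to show that $m\le Cn\sqrt\epsilon$ whenever $m\ge2$.

Let $\hat L$ be the exact Kron reduction of the original network onto $\mathcal S$, with degrees $\hat d_i$. Schur complementation is monotone. Hence $L'\preceq\hat L$, and the degree of each node when it was eliminated is at most its degree at the same step of the exact reduction. Multiplying (15) over all steps therefore gives $\det\hat L/\det L'\le \mathrm e^{Cn\sqrt\epsilon}$. Since $1-x\le-\log x$,
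$$\operatorname{tr}\big(\hat L^{-1}(\hat L-L')\big)\le Cn\sqrt\epsilon .$$
The inequality $\hat L\preceq2\operatorname{diag}(\hat d_i)$ implies $z^T\hat L^{-1}z\ge\frac12\sum_iz_i^2/\hat d_i$ for $z\perp\mathbf 1$. Hence
$$\sum_{i\in\mathcal S}(1-d_i'/\hat d_i)\le Cn\sqrt\epsilon, \tag{19}$$
and every term is nonnegative.

Take a closed walk of length $2n$ around a spanning tree of the original network, and order $\mathcal S$ cyclically by first visit. The effective resistance from $i$ to its successor is at least $1/\hat d_i$. It is also at most $\epsilon$ times the number of steps between them. Therefore
$$\sum_{i\in\mathcal S}1/\hat d_i\le2n\epsilon .$$
By (17), at least $m/2$ nodes have $\mu_i\le2$. Since the process has stopped, each of them has $d_i'<\epsilon^{-1/2}$. Summing $1=(1-d_i'/\hat d_i)+d_i'/\hat d_i$ over these nodes and using (19), we get
$$m/2\le Cn\sqrt\epsilon+2n\sqrt\epsilon.$$
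This proves (14). ∎

### Proof of Proposition V.6

Let $a_\pm=(1\pm\eta)^2$. At all nodes set $V_i^2=a(t)$, where $a$ has period $h$ and equals $a_\pm$ for the fraction $a_\mp/(a_++a_-)$ of each period. The means of $a$ and $a^2$ are
$$\frac{(1-\eta^2)^2}{1+\eta^2}\qquad\text{and}\qquad(1-\eta^2)^2 .$$
Use the feedback $du=-k\,a(t)\,d\tilde Y$ with $k=\sigma/(\nu(1-\eta^2))$. The phase process has generator
$$-ka^2\nabla U\cdot\nabla+\tfrac12(\sigma^2+k^2a^2\nu^2)\Delta,$$
where $\Delta$ is the Laplace operator on the torus. Its average over a period is
$$\mathcal L=\sigma^2\big(\Delta-\nabla U\cdot\nabla/T'\big),\qquad T'=T/(1-\eta^2).$$

The transition operator $\Pi_h$ over one period has a positive continuous density, so it has a unique attracting invariant law. For smooth $\psi$, $(\Pi_h\psi-\psi)/h\to\mathcal L\psi$ uniformly as $h\to0$. Every weak limit of the invariant laws is therefore stationary for $\mathcal L$, and so has density proportional to $\mathrm e^{-U/T'}$.

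Since $\mathbf P_{\rm loss}=2\rho\,a(t)U$ and $\mathbb EU$ changes by $O(h)$ within a period, the average loss tends to
$$2\rho\,\frac{(1-\eta^2)^2}{1+\eta^2}\,\langle U\rangle_{T'}.$$
Lemma V.4 applies with $\varepsilon'\le4\varepsilon/3$ and gives the result. ∎

### Proof of Theorem VI.1

*Lower bound.* The $i$th column of $H$ has norm at most $h_i=\sqrt2(1+\eta)^2d_i$. In Lemma V.1, take $\xi_i(s)=\sinh(\sigma h_is/\nu)$ and let all other components vanish. This permits $x=(T/h_i)\tanh(\sigma h_it/\nu)$. For every neighbor $k$ of $i$ we obtain
$$\liminf_{t\to\infty}\mathbb E|v_i-v_k|^2\ge(1-\eta)^2\frac{T}{T+h_i}.$$
Multiplying by $g_{ik}/2$ and summing over $i$ and $k$ proves (12).

*Upper bound.* Let $\theta=0$ and $a=\ell/T$. Suppose that $m$ nodes have $d_i\ge T$. On these nodes define the seminorm $\|v\|^2=\sum a_{ik}|v_i-v_k|^2$, summing over the lines between them. Let $\omega(r)$ be the normalized Haar measure of the set of $v$ with all $|v_i|=1$ and $\|v\|\le r$. We claim that $\omega(2r)\le \mathrm e^{9m}\omega(r)$.

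By the usual volume bound, $17^{2m}$ seminorm balls of radius $r/4$ cover the ball of radius $2r$ in $\mathbb C^m$. The torus is covered by $26^m$ boxes of angular side $1/4$. Intersecting the two covers gives at most $\mathrm e^{9m}$ pieces. If $v$ and $w$ are points of the torus in the same piece and $\|w\|\le2r$, the entrywise product $vw^*$ satisfies
$$\|vw^*\|=\|(v-w)w^*\|\le\|v-w\|+\max_i|v_i-w_i|\,\|w\|\le r .$$
By translation invariance, the part of each piece within the ball of radius $2r$ has measure at most $\omega(r)$. This proves the claim.

Integrating over level sets gives $\int \mathrm e^{-\|v\|^2/8}\le \mathrm e^{9m}\int \mathrm e^{-\|v\|^2/2}$. The remaining lines contribute between $0$ and $2\sum_{d_i<T}d_i/T$ to $U_a$. Hence, by Jensen's inequality,
$$\frac34\langle U_a\rangle_T\le\log\frac{\mathcal Z(a/4)}{\mathcal Z(a)}\le9m+\frac2T\sum_{d_i<T}d_i .$$
With (5), this gives $J_{\rm droop}\le24\rho\sum_i\min(d_i,T)$. The last inequality of the theorem follows from (12), since $g_i=\rho d_i$ and $\eta\le1/2$. ∎

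### Proof of Theorem VI.2

We have $\tilde P=\nabla U$ and $\Delta U=\sum_id_i-\mathbf P_{\rm loss}/\rho$. We must therefore show that the long-run mean of $|\nabla U|^2-T\Delta U$ is nonnegative. Under (4) it is zero, by integration by parts against $\mathrm e^{-U/T}$.

For a general controller, construct $\mathbb P_0$ as in the proof of Lemma V.1, using only $\tilde Y$. The relative entropy on $[0,t]$ is
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac1{2\nu^2}\,\mathbb E\int_0^t|\nabla U|^2ds .$$
Define
$$\Xi=\frac1\nu\int_1^t\nabla U\cdot dW+\frac\sigma\nu\int_1^t\Delta U\,ds-\frac1{2\nu^2}\int_1^t|\nabla U|^2ds .$$

Under $\mathbb P_0$, condition on $(\tilde Y,\zeta)$. This fixes $u$ and leaves $\chi=\sigma W \bmod 2\pi$ a Brownian motion on the torus. The first two terms of $\Xi$ together form the backward Itô integral of $\nabla U(u+\chi)/\nu$ with respect to $W$. This conversion formula is standard for piecewise constant $u$. It extends to measurable $u$ by $L^2$ approximation, because the integrand is a trigonometric polynomial in $\chi$ with bounded coefficients.

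If $\chi(1)$ were uniform, the time reversal of $\chi$ on $[1,t]$ would again be a Brownian motion. Then $\mathrm e^\Xi$ would be the terminal value of an exponential martingale of the reversed process, and would have mean one. The actual law of $\chi(1)$ has a density with respect to the uniform law that is bounded by some $c=c(\sigma,N)$. Hence $\mathbb E_0\mathrm e^\Xi\le c$.

The variational inequality for relative entropy now gives $\mathbb E\,\Xi\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log c$. The forward stochastic integral has mean zero under $\mathbb P$, so
$$T\,\mathbb E\int_1^t\Delta U\,ds\le\mathbb E\int_0^t|\nabla U|^2ds+\nu^2\log c .$$
Dividing by $t$ and letting $t\to\infty$ completes the proof. ∎
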